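# Bootstrapped Expected Eligibility Traces Are Asymptotically Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing an eligibility trace by its conditional expectation lowers the variance of one temporal-difference update. We show that this need not help learning: even an exact expected trace can leave a positive asymptotic variance where TD(λ) has none. We then prove that expected traces do help when they are learned by bootstrapping. For any value features and any constant trace step size β, the weights converge to the TD(λ) fixed point, and the asymptotic covariance of their average satisfies

$$\Sigma_*\preceq\Sigma_\beta\preceq(1-\beta)\Sigma_*+\beta\,\Sigma_{\rm TD}.$$

Here $\Sigma_*$ is the local minimax bound for estimating that fixed point. The factor β involves neither the mixing time nor the number of states. With a decreasing step size the algorithm attains $\Sigma_*$, even when the instantaneous trace has infinite variance.

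---

An eligibility trace records which earlier situations should share the credit for what happens now (Sutton 1988). The record is noisy, because many paths can lead to the same state. Van Hasselt et al. (2021) proposed to use its expectation given the state instead, and called the resulting algorithm ET(λ). Their main result (Proposition 1) says that, in a Markov state, one ET(λ) update has the same mean as a TD(λ) update and no more variance in any component. Their Proposition 2 makes the same comparison for a running mean of past traces.

An agent, however, adds up many updates. Suppose it pays a random fee that is refunded one step later. TD(λ) credits the fee and the refund to the same past, so the two updates cancel. Expected traces can credit them to different pasts. Each update is then no noisier than before, but their sum is. Liu, Bacon, and Brunskill (2020) found the same effect in conditional importance sampling.

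Later work leaves this gap open. Jiang et al. (2021) hold a learned emphasis fixed, bound the bias it causes, and compare the variance of single updates. Bailey and Mattar (2022) study bootstrapped expected traces experimentally.

We strengthen the result of van Hasselt et al. in three ways.

1. We treat a trace learned from the same trajectory as the values, and prove a sharp variance reduction in the matrix order (Proposition 1).
2. We extend the comparison from one update to the whole learning process, without assuming that the features can represent the true values (Propositions 2 and 3).
3. We identify the smallest possible asymptotic error and show that expected traces attain it (Propositions 4 and 5).

The second conclusion fails for exact expected traces and for running means (Proposition 6). To our knowledge, no expected-trace algorithm was previously known to satisfy it.

## Background

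A fixed policy induces an irreducible Markov chain on a finite state space. We take the chain to be stationary, with distribution μ. The transition $\omega_{t+1}$ consists of $S_t$, the action, a bounded reward $R_{t+1}$, a discount $\gamma_{t+1}$, and $S_{t+1}$. Given the past $\mathcal F_t$, it has law $Q(\cdot\mid S_t)$. Episodes are concatenated, with discount zero between them. We use the Markov property in the following form: *given $S_t$, the past and $\omega_{t+1}$ are independent.*

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_2$ for the $L^2$ norm, and $\preceq$ for the positive semidefinite order.

We consider traces of the form
$$e_t=B_te_{t-1}+u_t\in\mathbb R^d,$$
where the matrix $B_t$ and the vector $u_t$ are bounded functions of $\omega_t$. Accumulating traces have $B_t=\gamma_t\lambda I$ and $u_t=\nabla_wv_w(S_t)$. Replacing traces, dutch traces with a fixed parameter, and importance-weighted traces also have this form. TD(λ) updates the weights in the direction $\delta_te_t$. For fixed $w$, we only use that the TD error $\delta_t$ is a bounded function of $\omega_{t+1}$.

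For $p\in\{1,2\}$, consider the condition
$$\sum_{k\ge1}\mathbb E\big[(|B_1|\cdots|B_k|)^p\big]<\infty.\tag{M$_p$}$$
Equivalently, the nonnegative matrix $\Lambda_p(s',s)=\mathbb E[|B_1|^p1\{S_0=s\}\mid S_1=s']$ has spectral radius below one. The terms then decay geometrically, so a stationary trace exists in $L^p$, and (M₂) implies (M₁). Condition (M₂) holds if $\sup|B_t|<1$, and in episodic tasks with $|B_t|\le1$ and traces reset between episodes.

Under (M₁), define the expected trace and its backward error by
$$z(s)=\mathbb E[e_t\mid S_t=s],\qquad N_{t+1}=B_{t+1}z(S_t)+u_{t+1}-z(S_{t+1}).$$
Under (M₂), also let $V(s)=\operatorname{Cov}(e_t\mid S_t=s)$. Since $e_{t+1}-z(S_{t+1})=B_{t+1}(e_t-z(S_t))+N_{t+1}$, the Markov property gives
$$\mathbb E[N_{t+1}\mid S_{t+1}]=0,\qquad V(S_{t+1})=\mathbb E\big[B_{t+1}V(S_t)B_{t+1}^\top+N_{t+1}N_{t+1}^\top\mid S_{t+1}\big].\tag{1}$$

## Bootstrapped expected traces

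### The algorithm

The agent keeps a table $z_t$, starting from a deterministic $z_0$, and uses step sizes $\beta(s)\in(0,1]$.

> **Algorithm 1: bootstrapped ET(λ).** On each transition:
>
> 1. Read $y_t=z_t(S_t)$.
> 2. Set $w_{t+1}=w_t+\alpha_t\delta_ty_t$.
> 3. For $s=S_{t+1}$, set $z_{t+1}(s)=z_t(s)+\beta(s)\big(B_{t+1}y_t+u_{t+1}-z_t(s)\big)$. Leave the other entries unchanged.

Step 3 is TD learning in reverse time. It was suggested by van Hasselt et al. (2021) for use with replay, and versions of it appear in Jiang et al. (2021) and Bailey and Mattar (2022). Our contribution is the analysis.

With the usual traces, a step costs $O(d)$. A state with $\beta(s)=1$ needs no storage, and $\beta\equiv1$ gives TD(λ).

### Interpretation as pooling

Put
$$K(s)=1/\beta(s)-1,\qquad m_t(s)=K(s)+1\{S_t=s\},\qquad \varepsilon_t(s)=z_t(s)-z(s).$$
Step 3 implies, for every $s$,
$$m_{t+1}(s)\varepsilon_{t+1}(s)=K(s)\varepsilon_t(s)+1\{S_{t+1}=s\}\big(B_{t+1}\varepsilon_t(S_t)+N_{t+1}\big).\tag{2}$$
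We can picture state $s$ as holding $K(s)$ units of trace. The agent brings one more unit, mixes it with these, and takes one unit away. Pooling can thus delay credit, but it neither creates nor destroys any. Entries with $m_t(s)=0$ have no effect on later updates, and we ignore them.

## Theoretical analysis

We first hold $w$ fixed, so the value function may be non-linear. The entries of the table are correlated with one another and over time, so we bound them all together.

**Lemma 1.** *Assume (M₂) and $z_0=z$. For vectors $c(s)\in\mathbb R^d$, let $X_t(c)=\sum_sm_t(s)\,c(s)^\top\varepsilon_t(s)$. Then, for all $t\ge0$,*
$$\mathbb E[X_t(c)\mid S_t]=0,\qquad \mathbb E[X_t(c)^2\mid S_t]\le\sum_sm_t(s)\,c(s)^\top V(s)c(s).$$

*Proof.* Both claims hold at $t=0$. Suppose they hold at time $t$ for every $c$. Let $v=B_{t+1}^\top c(S_{t+1})$, and let $c'$ agree with $c$ except that
$$c'(S_t)=\frac{K(S_t)c(S_t)+v}{K(S_t)+1}.$$
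By (2), $X_{t+1}(c)=X_t(c')+c(S_{t+1})^\top N_{t+1}$.

Condition on $\omega_{t+1}$. This fixes $c'$ and $N_{t+1}$, while $\varepsilon_t$ keeps its conditional law given $S_t$. Hence $X_t(c')$ has conditional mean zero, and
$$\begin{aligned}\mathbb E[X_{t+1}(c)^2\mid\omega_{t+1}]&\le\sum_sm_t(s)c'(s)^\top V(s)c'(s)+\big(c(S_{t+1})^\top N_{t+1}\big)^2\\&\le\sum_sK(s)c(s)^\top V(s)c(s)+v^\top V(S_t)v+\big(c(S_{t+1})^\top N_{t+1}\big)^2.\end{aligned}$$
The second line uses convexity of the quadratic form $V(S_t)$.

Now average given $S_{t+1}$. By (1), $X_{t+1}(c)$ has conditional mean zero, and the last two terms average to $c(S_{t+1})^\top V(S_{t+1})c(S_{t+1})$. ∎

**Proposition 1.** *Assume (M₂) and $z_0=z$. For every $t\ge0$, conditionally on $S_t=s$,*
$$\mathbb E[y_t\mid s]=z(s),\qquad \operatorname{Cov}(y_t\mid s)\preceq\beta(s)V(s).$$
*Consequently $\mathbb E[\delta_ty_t\mid s]=\mathbb E[\delta_te_t\mid s]$, and*
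$$\operatorname{Cov}(\delta_ty_t\mid s)\preceq(1-\beta(s))\operatorname{Cov}(\delta_tz(s)\mid s)+\beta(s)\operatorname{Cov}(\delta_te_t\mid s).$$
*For any other $z_0$, these moments converge as $t\to\infty$, and their limits satisfy the same relations.*

*Proof.* Apply Lemma 1 with $c$ supported on $s$, noting that $m_t(s)=1/\beta(s)$ when $S_t=s$. This gives the first display. The Markov property then gives equality of the mean updates, and
$$\operatorname{Cov}(\delta_ty_t\mid s)=\operatorname{Cov}(\delta_tz(s)\mid s)+\mathbb E[\delta_t^2\mid s]\operatorname{Cov}(y_t\mid s).$$
The same identity holds with $e_t$ in place of $y_t$, which yields the second display.

Lemma 3 in the Appendix constructs a stationary trace $y_t^\circ$ that satisfies the same bounds, with $\sum_t\|y_t-y_t^\circ\|_2^2<\infty$ for every $z_0$. This proves the last claim. ∎

**Interpretation.** The learned trace is at least as precise as the mean of $1/\beta(s)$ independent traces. This holds however slowly the chain mixes, and however strongly successive visits to $s$ are correlated.

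Next we add up the updates. Let $q=\mathbb E[\delta_te_t]$, and define
$$G(s)=\mathbb E\Big[\sum_{k\ge0}\delta_{t+k}B_{t+k}\cdots B_{t+1}\,\Big|\,S_t=s\Big],\qquad M_{t+1}=\delta_tI+G(S_{t+1})B_{t+1}-G(S_t).$$
Separating the term $k=0$ shows that $\mathbb E[M_{t+1}\mid\mathcal F_t]=0$. For accumulating traces, $G(s)$ is the expected λ-return minus $v_w(s)$, times the identity.

By (1), the vector $f_{t+1}=\delta_tz(S_t)+G(S_{t+1})N_{t+1}$ has mean $q$. Since the chain is finite and irreducible, the Poisson equation
$$h(s)-\mathbb E[h(S_{t+1})\mid S_t=s]=\mathbb E[f_{t+1}\mid S_t=s]-q$$
has a solution. Put
$$\psi_{t+1}=f_{t+1}-q+h(S_{t+1})-h(S_t),\qquad \Gamma_*=\mathbb E[\psi_{t+1}\psi_{t+1}^\top].$$
Then $\psi_{t+1}$ is a bounded function of $\omega_{t+1}$, with $\mathbb E[\psi_{t+1}\mid\mathcal F_t]=0$. None of these objects depends on β.

**Lemma 2.** *Assume (M₁), and let $H_t=h(S_t)+\sum_sm_t(s)G(s)\varepsilon_t(s)$. Along every trajectory and from every initial table,*
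$$\delta_ty_t-q=\psi_{t+1}+M_{t+1}\big(y_t-z(S_t)\big)+H_t-H_{t+1}.\tag{3}$$

*Proof.* Let $\Phi_t=H_t-h(S_t)$. Multiplying (2) by $G(s)$ and summing over $s$ gives
$$\Phi_{t+1}-\Phi_t=\big(G(S_{t+1})B_{t+1}-G(S_t)\big)\big(y_t-z(S_t)\big)+G(S_{t+1})N_{t+1}.\tag{4}$$
Therefore $\delta_ty_t+\Phi_{t+1}-\Phi_t=f_{t+1}+M_{t+1}(y_t-z(S_t))$. Substitute the definition of $\psi_{t+1}$. ∎

**Proposition 2.** *Assume (M₂), and let $U_n=\sum_{t<n}(\delta_ty_t-q)$. For every $z_0$,*
$$\mathbb EU_n=O(1),\qquad \tfrac1n\mathbb E[U_nU_n^\top]\to\Gamma_\beta,\qquad U_n/\sqrt n\Rightarrow\mathcal N(0,\Gamma_\beta),$$
*where $\Gamma_\beta$ does not depend on $z_0$. Let $\Gamma_{\rm TD}$ be its value for $\beta\equiv1$, and let $\bar\beta=\max_s\beta(s)$. Then*
$$\Gamma_*\preceq\Gamma_\beta\preceq\overline\Gamma:=\Gamma_*+\mathbb E\big[\beta(S_t)M_{t+1}V(S_t)M_{t+1}^\top\big]\preceq(1-\bar\beta)\Gamma_*+\bar\beta\,\Gamma_{\rm TD}.\tag{5}$$
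*If $z_0=z$, then for every $n$ and every $c\in\mathbb R^d$,*
$$\|c^\top U_n\|_2\le\sqrt{n\,c^\top\overline\Gamma c}+2\|c^\top h(S_0)\|_2+\Big(\sum_s\frac{c^\top G(s)V(s)G(s)^\top c}{\beta(s)}\Big)^{1/2}.$$

*Proof.* Take $y_t^\circ$ from Lemma 3, and let $D_{t+1}^\circ=\psi_{t+1}+M_{t+1}(y_t^\circ-z(S_t))$. Summing (3) gives
$$U_n=\sum_{t<n}D_{t+1}^\circ+\sum_{t<n}M_{t+1}(y_t-y_t^\circ)+H_0-H_n.$$
The second sum is a martingale. By Lemma 3, both this sum and $H_0-H_n$ are bounded in $L^2$.

The $D_t^\circ$ are stationary, ergodic, square-integrable martingale differences. Their normalised sum is therefore asymptotically normal with covariance $\Gamma_\beta=\operatorname{Cov}(D_1^\circ)$ (Billingsley 1961). This proves the three asymptotic statements.

Given $\omega_{t+1}$, the vector $y_t^\circ-z(S_t)$ has mean zero and covariance $\operatorname{Cov}(y_t^\circ\mid S_t)$. Hence
$$\Gamma_\beta=\Gamma_*+\mathbb E\big[M_{t+1}\operatorname{Cov}(y_t^\circ\mid S_t)M_{t+1}^\top\big].$$
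The inner covariance is at most $\beta(S_t)V(S_t)$. It equals $V(S_t)$ when $\beta\equiv1$, because then $y_t^\circ=e_t$. This proves (5).

If $z_0=z$, the same calculation bounds the covariance of each martingale difference in (3) by $\overline\Gamma$. Also $H_0=h(S_0)$, and Lemma 1 with $c(s)=G(s)^\top c$ bounds $\|c^\top\Phi_n\|_2$. The triangle inequality finishes the proof. ∎

We now let the weights learn. Take $v_w(s)=w^\top x(s)$ with arbitrary features, and traces that do not depend on $w$. Then $\delta_t(w)=\delta_t(0)-a_t^\top w$, where on-policy $a_t=x(S_t)-\gamma_{t+1}x(S_{t+1})$.

From here on we assume that the eigenvalues of $A=\mathbb E[e_ta_t^\top]$ have positive real parts. This is the usual stability condition for TD(λ). It holds for discounted on-policy accumulating traces with linearly independent features (Tsitsiklis and Van Roy 1997). The TD(λ) fixed point $w_*$ solves $\mathbb E[\delta_t(w_*)e_t]=0$. We use
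$$\alpha_t=\alpha_0(t+1)^{-\kappa},\quad \alpha_0>0,\quad\tfrac12<\kappa<1,\qquad \bar w_n=\frac1n\sum_{t<n}w_t.$$
We evaluate $\Gamma_*$, $\Gamma_\beta$ and $\Gamma_{\rm TD}$ at $w_*$, and write $\Sigma=A^{-1}\Gamma A^{-\top}$ with matching subscripts.

**Proposition 3 (main result).** *Assume (M₂). For all step sizes $\beta(s)\in(0,1]$ and all $w_0,z_0$, Algorithm 1 satisfies $w_t\to w_*$ almost surely, and*
$$\sqrt n(\bar w_n-w_*)\Rightarrow\mathcal N(0,\Sigma_\beta),\qquad \Sigma_*\preceq\Sigma_\beta\preceq(1-\bar\beta)\Sigma_*+\bar\beta\,\Sigma_{\rm TD}\preceq\Sigma_{\rm TD}.$$

*Proof.* See the Appendix. ∎

**Interpretation.** At a constant step size the table generally keeps fluctuating, yet it causes no asymptotic bias. A step size of 0.1 removes at least 90% of the variance that TD(λ) has in excess of $\Sigma_*$, in every direction at once. The agent may also pool at any chosen subset of states, using memory only for those, without increasing the asymptotic covariance.

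The remaining variance cannot be removed by a learner that does not know $Q$.

**Proposition 4.** *Assume (M₁). Fix $c$ with $\sigma^2=c^\top\Sigma_*c>0$, and let $g=c^\top A^{-1}\psi$. For small $|\theta|$, let $w_*(\theta)$ be the fixed point under the transition law $Q_\theta=(1+\theta g)Q$. Then, for every $r>0$ and all estimators $T_n$ based on $n$ transitions,*
$$\liminf_{n\to\infty}\ \sup_{|\theta|\le r/\sqrt n}n\,\mathbb E_\theta\big[(T_n-c^\top w_*(\theta))^2\big]\ge\frac{\sigma^4}{\sigma^2+\pi^2/r^2}.$$
*The right side tends to $c^\top\Sigma_*c$ as $r\to\infty$.*

*Proof.* See the Appendix. ∎

To reach this bound we decrease the trace step size. We can also replace the table by a linear function of trace features $\phi_t=\phi(S_t)$:
$$\Theta_t=\Theta_{t-1}+\frac{(B_ty_{t-1}+u_t-\Theta_{t-1}\phi_t)\phi_t^\top}{t^\nu+|\phi_t|^2},\qquad y_t=\Theta_t\phi_t.\tag{6}$$
For one-hot φ this is Algorithm 1 with step size $1/(1+t^\nu)$.

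**Proposition 5.** *Let $0<\nu<2\kappa-1$. Suppose that either*

- *(a) φ is one-hot and (M₁) holds, or*
- *(b) $\sup|B_t|<1$, the matrix $\mathbb E[\phi_t\phi_t^\top]$ is invertible, and the entries of $z$, and of $G$ for every $w$, lie in the span of φ.*

*Then, with the traces (6) and any $w_0,\Theta_0$, we have $w_t\to w_*$ almost surely, and*
$$\sqrt n(\bar w_n-w_*)=\frac1{\sqrt n}\sum_{t=1}^nA^{-1}\psi_t+o_P(1)\Rightarrow\mathcal N(0,\Sigma_*).$$

*Proof.* See the Appendix. ∎

**Interpretation.** Case (a) does not require $e_t$ to have finite variance. It covers importance-weighted accumulating traces with constant $\gamma\lambda<1$, since products of importance ratios have mean one.

Case (b) can need much less memory than a table. Take on-policy accumulating traces with constant γ and λ. The backward equation for $z$ and the forward equation for $G$ show that φ need only span $x$, the expected reward, and the ranges of the transition matrix and its time reversal.

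## Worked examples

We illustrate the results with two small problems that can be solved exactly. Both use accumulating traces, and we write $\ell=\gamma\lambda\in(0,1)$.

### A fee and a refund

Each episode starts in one of two equally likely states, with scalar feature $X=\pm1$. All other states have feature zero. The agent next enters one of two equally likely states, labelled $Y=\pm1$ and chosen independently of $X$, and receives reward $-\ell Y$. It then terminates with reward $Y$.

In the *delayed* version, one common state is inserted after the start and is entered with reward zero.

**Proposition 6.** *In both versions $w_*=0$ and $\Gamma_{\rm TD}=\Gamma_\beta=0$. At $w_*$, other tabular expected traces give an accumulated update whose variance per episode tends to:*

1. *$\ell^2$, for the exact expected trace;*
2. *$\ell^2$, for the running mean of the instantaneous traces;*
3. *$2\ell^4(1-\beta)^2/(2-\beta)$, in the delayed version, for regression towards the instantaneous trace with constant step size β.*

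*Proof.* In the first version, the TD(λ) updates in an episode sum to $X(-\ell Y-wX)+\ell XY=-w$. The delayed version also gives $-w$. Hence $w_*=0$ and $\Gamma_{\rm TD}=0$, and (5) gives $\Gamma_\beta=0$.

For (1), the expected trace is zero in both final states. The episode's update is thus $-\ell XY$.

For (2), condition on the labels, and consider the $m$ episodes with a given label $Y$. They contribute $\ell Y\sum_{j\le m}(\bar X_j-X_j)$, where $\bar X_j$ is the running mean of their features. This has mean zero and variance
$$\ell^2\sum_{i=1}^m\Big(\sum_{j=i}^m\frac1j-1\Big)^2=\ell^2\Big(m-\sum_{j=1}^m\frac1j\Big).$$
The two labels contribute independently.

For (3), the inserted state holds $\ell\hat X_k$ in episode $k$, where $\hat X_k=(1-\beta)\hat X_{k-1}+\beta X_k$. Partial sums of an exponential average differ from those of its bounded inputs by $O(1)$. Applying this at each final state, the total update is
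$$\ell^2\sum_kY_k(X_k-\hat X_k)+O(1).$$
The summands are uncorrelated, and $\mathbb E(X_k-\hat X_k)^2\to(1-\beta)^2\big(1+\frac{\beta}{2-\beta}\big)$. ∎

These three rules correspond to Proposition 1, Proposition 2 and Algorithm 1 of van Hasselt et al. (2021). A guarantee for one update therefore does not extend to a run, and the choice of learning rule matters. In case (1), Lemma 4 below shows that the averaged weights also have positive asymptotic variance, whereas $\Sigma_{\rm TD}=0$.

### A hub

From a hub state with feature zero, the agent moves to one of two equally likely states with feature $X=\pm1$. On this move it receives an independent, uniformly random reward $\pm1$. It then returns to the hub with reward zero. We pool only at the hub, with step size β.

Here $w_*=0$, $G=0$ and $z(\text{hub})=0$, so $\Gamma_*=0$. Over successive visits the hub's trace follows
$$y\leftarrow\big(1-\beta(1-\ell^2)\big)y+\beta\ell X.$$
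Its stationary variance is $\beta\ell^2/\big[(1-\ell^2)(2-\beta(1-\ell^2))\big]$. Therefore
$$\frac{\Sigma_\beta}{\Sigma_{\rm TD}}=\frac{\Gamma_\beta}{\Gamma_{\rm TD}}=\frac{\operatorname{Var}(y_t^\circ\mid\text{hub})}{V(\text{hub})}=\frac{\beta(1+\ell^2)}{2-\beta(1-\ell^2)}\longrightarrow\beta\qquad(\ell\to1).$$
So the factor $\beta(s)$ in Proposition 1 and in $\overline\Gamma$ cannot be lowered.

## Discussion and extensions

### Relation to analyses of TD learning

Mou et al. (2021) prove local optimality of averaged linear stochastic approximation and derive bounds for TD(λ). This is consistent with Proposition 3. Their lower bound varies the chain that drives the recursion, which for TD(λ) includes the trace. Our gain comes from the fact that $S_t$ alone is Markov.

Cheikhi and Russo (2023) explain the advantage of tabular TD over Monte Carlo by the pooling of trajectories. Pan and Schölkopf (2026) bound the variance of tabular TD by that of Monte Carlo under phased or independent sampling, using a convexity step related to ours. Proposition 1 is a reverse-time counterpart for one dependent trajectory, where the whole table must be controlled jointly.

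### Relation to efficient estimation

The vector $f_{t+1}$ combines a backward quantity $z$ with a forward quantity $G$, as do the doubly robust estimators of Kallus and Uehara (2020). The Poisson correction in ψ is classical in efficiency theory for Markov chains (Greenwood and Wefelmeyer 1995). It is also known that estimated weights can outperform exact ones (Hirano, Imbens, and Ridder 2003). Here the agent never estimates $G$, because the balance equation (2) supplies the correction.

### Limitations

Unlike the original one-update result, ours require the trace to follow an affine recursion. The guarantees for the weights are asymptotic, and a small β slows the forgetting of a poor initial table. If the span condition in Proposition 5(b) fails, the fixed point can move, as in Proposition 4 of van Hasselt et al. (2021). Finally, the lower bound treats the entire transition law as unknown. Knowing the action probabilities, or structure in the dynamics, may permit further gains.

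## Conclusion

Whether expected traces reduce the error of learning depends on how they are obtained. Exact expectations can break cancellations between successive TD errors. Bootstrapped tabular estimates preserve those cancellations while averaging over possible pasts. They keep the TD(λ) fixed point, leave at most a fraction β of its excess asymptotic covariance, and reach the statistical limit when the step size decreases.

## Appendix

### The stationary table

**Lemma 3.** *Assume (M₂). Recursion (2) has a stationary ergodic solution $z_t^\circ$ that is a function of $(\omega_t,\omega_{t-1},\dots)$ and satisfies the conclusions of Lemma 1. With $y_t^\circ=z_t^\circ(S_t)$, every initial table satisfies*
$$\sum_{t\ge0}\mathbb E|y_t-y_t^\circ|^2<\infty,\qquad \sup_{t\ge0}\mathbb E\sum_sm_t(s)|z_t(s)-z_t^\circ(s)|^2<\infty.$$

*Proof.* Let $Z_t^{(T)}=(m_t(s)\varepsilon_t(s))_s$ for the table started from $z$ at time $-T<t$. By (2), the value at time $t$ is an affine function of the value at time $-T$. Its coefficients are measurable with respect to $\mathcal G_T=\sigma(\omega_{-T+1},\dots,\omega_t)$.

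By the Markov property and Lemma 1,
$$\mathbb E[Z_{-T}^{(T+1)}\mid\mathcal G_T]=\mathbb E[Z_{-T}^{(T+1)}\mid S_{-T}]=0.$$
Thus $Z_t^{(T)}$ is a martingale in $T$. It is bounded in $L^2$ by Lemma 1, so it converges in $L^2$. The limit obeys (2) and the conclusions of Lemma 1. It is the same function of the past at each time, and so it is stationary and ergodic.

Now let $d_t=z_t-z_t^\circ$, and define
$$W(s)=\sum_{k\ge0}\mathbb E\big[(|B_1|\cdots|B_k|)^2\mid S_0=s\big]\ge1,\qquad L_t=\sum_sm_t(s)W(s)|d_t(s)|^2.$$
By (2) and convexity,
$$L_{t+1}\le\sum_sK(s)W(s)|d_t(s)|^2+W(S_{t+1})|B_{t+1}|^2|d_t(S_t)|^2.$$
Since $\mathbb E[W(S_{t+1})|B_{t+1}|^2\mid\mathcal F_t]=W(S_t)-1$, it follows that $\mathbb EL_{t+1}\le\mathbb EL_t-\mathbb E|d_t(S_t)|^2$. Both claims follow from $\mathbb EL_0<\infty$. ∎

### A lemma on averaging

The next lemma combines the Poisson-equation method (Benveniste, Métivier, and Priouret 1990) with the averaging argument of Polyak and Juditsky (1992). We give a proof because our telescoping terms may be unbounded and may grow.

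**Lemma 4.** *Let $\Delta_{t+1}=\Delta_t+\alpha_t(\xi_t-A_t\Delta_t)$, with deterministic $\Delta_0$, $\alpha_t=\alpha_0(t+1)^{-\kappa}$ and $0<\kappa<1$. Suppose that*
$$\xi_t=D_{t+1}+H_t-H_{t+1},\qquad A_t-A=D'_{t+1}+H'_t-H'_{t+1},$$
*where $D,D'$ are martingale differences, $H,H'$ are adapted, and the eigenvalues of $A$ have positive real parts.*

*(i) Suppose $\xi_t,A_t,D_t,D_t'$ are bounded in $L^2$, and $\|H_t\|_2+\|H_t'\|_2=O((t+1)^b)$ with $0\le b<\kappa-\frac12$. Then $\Delta_t\to0$ almost surely, and*
$$\frac1{\sqrt n}\sum_{t<n}\Delta_t=\frac1{\sqrt n}\sum_{t<n}A^{-1}D_{t+1}+o_P(1).$$

*(ii) If $D,D',H,H'$ are uniformly bounded, then $\mathbb E|\Delta_t|^2=O(\alpha_t)$. This remains true if the recursion has an extra $\mathcal F_{t+1}$-measurable term of norm at most $C\alpha_t^2(1+|\Delta_t|)$.*

*Proof.* The positive constants $c,C$ may change from line to line. We use two standard facts about nonnegative sequences.

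- If $x_{t+1}\le(1-ct^{-\kappa})x_t+Ct^{-p}$ for large $t$, with $0<\kappa<1$ and $p>\kappa$, then $x_t=O(t^{\kappa-p})$ (Chung 1954).
- If adapted variables satisfy $\mathbb E[X_{t+1}\mid\mathcal F_t]\le(1+\zeta_t)X_t-Y_t$ and $\sum\zeta_t<\infty$ almost surely, then almost surely $X_t$ converges and $\sum Y_t<\infty$ (Robbins and Siegmund 1971).

*Removing the telescoping terms.* Let $\tilde\Delta_t=\Delta_t+\alpha_t(H_t-H_t'\Delta_t)$. Substitution gives
$$\tilde\Delta_{t+1}=(I-\alpha_tA)\tilde\Delta_t+\alpha_t(D_{t+1}-D'_{t+1}\Delta_t)+r_t,\tag{7}$$
where
$$r_t=\alpha_t^2A(H_t-H_t'\Delta_t)+(\alpha_{t+1}-\alpha_t)(H_{t+1}-H_{t+1}'\Delta_t)-\alpha_{t+1}\alpha_tH'_{t+1}(\xi_t-A_t\Delta_t).$$
Since $|\alpha_{t+1}-\alpha_t|\le C\alpha_t^2$, we have $|r_t|\le\chi_t(1+|\Delta_t|)$ with
$$\chi_t=C\alpha_t^2\big(|H_t|+|H'_t|+|H_{t+1}|+|H'_{t+1}|\big)\big(1+|\xi_t|+|A_t|\big).$$
Choose $P\succ0$ with $A^\top P+PA=I$, and write $|v|_P^2=v^\top Pv$. For large $t$, we have $|(I-\alpha_tA)v|_P^2\le(1-c\alpha_t)|v|_P^2$.

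*Part (ii).* Here $|r_t|\le C\alpha_t^2(1+|\Delta_t|)$, also when the extra term is included. For large $t$, we have $|\Delta_t|\le2|\tilde\Delta_t|+C\alpha_t$. Squaring (7) therefore gives
$$\mathbb E|\tilde\Delta_{t+1}|_P^2\le(1-c\alpha_t+C\alpha_t^2)\,\mathbb E|\tilde\Delta_t|_P^2+C\alpha_t^2.$$
Chung's lemma proves the claim.

*Part (i): convergence.* By Cauchy–Schwarz, $\mathbb E\chi_t=O(t^{b-2\kappa})$, which is summable. Also $\sum_t\alpha_t^2\,\mathbb E(|H_t|+|H'_t|)^2<\infty$, so $\alpha_t(|H_t|+|H'_t|)\to0$ almost surely.

Let $J_t=(1+|\tilde\Delta_t|_P^2)^{1/2}$. Whenever $\alpha_t(|H_t|+|H_t'|)\le\frac12$, we have $1+|\Delta_t|\le CJ_t$. We separate $r_t$ in (7) using the Lipschitz continuity of $v\mapsto(1+|v|_P^2)^{1/2}$, and treat the rest by concavity of the square root. At all large such times this gives
$$\mathbb E[J_{t+1}\mid\mathcal F_t]\le(1+\zeta_t)J_t-c\alpha_t|\tilde\Delta_t|_P^2/J_t,$$
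where $\zeta_t=C\,\mathbb E[\alpha_t^2(|D_{t+1}|^2+|D'_{t+1}|^2)+\chi_t\mid\mathcal F_t]$ has summable expectation.

Apply the Robbins–Siegmund theorem from a large time $t_0$, stopping when the bound $\frac12$ first fails. Almost surely, for some $t_0$ it never fails. Hence $J_t$ converges and $\sum_t\alpha_t|\tilde\Delta_t|_P^2/J_t<\infty$. As $\sum\alpha_t=\infty$, we obtain $\tilde\Delta_t\to0$, and then $\Delta_t\to0$.

*Part (i): rate.* Let $\Omega_R=\{\sup_t|\Delta_t|\le R\}$, so that $\mathbb P(\Omega_R)\to1$ as $R\to\infty$. Multiply the last two terms of (7) by $1\{|\Delta_t|\le R\}$, and regard them as inputs to a linear recursion. Its solution equals $\tilde\Delta_t$ on $\Omega_R$.

By Chung's lemma, the part driven by the martingale differences has second moment $O(t^{-\kappa})$. The part driven by $r_t$ and the initial value has first absolute moment $O(t^{b-\kappa})$. On $\Omega_R$, so does $\tilde\Delta_t-\Delta_t$. Since $b-\kappa<-\frac12$,
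$$\mathbb E\big[|\Delta_t|1_{\Omega_R}\big]=O(t^{-\kappa/2}).\tag{8}$$

*Part (i): averaging.* Rearranging the recursion and summing over $t<n$ gives
$$A\sum\Delta_t-\sum D_{t+1}=(H_0-H_n)+\sum\frac{\Delta_t-\Delta_{t+1}}{\alpha_t}-\sum D'_{t+1}\Delta_t-\sum(H'_t-H'_{t+1})\Delta_t.$$
We bound the four terms on the right in order.

1. The first is $O_P(n^b)$.
2. The second is $O_P(n^{\kappa/2})$, by summation by parts and (8).
3. In the third, inserting $1\{|\Delta_t|\le\epsilon\}$ almost surely changes only finitely many summands. The modified sum has second moment at most $C\epsilon^2n$. Since $\epsilon>0$ is arbitrary, this term is $o_P(\sqrt n)$.
4. The fourth sum equals $H'_0\Delta_0-H'_n\Delta_n+\sum H'_{t+1}(\Delta_{t+1}-\Delta_t)$. By Cauchy–Schwarz on $\Omega_R$, it is $O_P(n^b+n^{1+b-\kappa})$.

All four are $o_P(\sqrt n)$. ∎

### Proof of Proposition 3

Set $\Delta_t=w_t-w_*$, $\xi_t=\delta_t(w_*)y_t$ and $A_t=y_ta_t^\top$. Lemma 2 decomposes $\xi_t$, with $q=0$. It also decomposes each column of $A_t-A$, if we use the corresponding component of $a_t$ in place of $\delta_t$. By Lemma 3, all terms are bounded in $L^2$. Thus Lemma 4(i) applies with $b=0$.

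The proof of Proposition 2 shows that $n^{-1/2}\sum_{t<n}D_{t+1}\Rightarrow\mathcal N(0,\Gamma_\beta)$, which gives the limit law. For the ordering, multiply (5) by $A^{-1}$ on the left and $A^{-\top}$ on the right. ∎

### Proof of Proposition 4

The function $g$ is bounded, has conditional mean zero given $S_t$, and satisfies $\mathbb Eg^2=\sigma^2$. For small $|\theta|$, the law $Q_\theta$ is therefore an irreducible transition law. It satisfies (M₁) by continuity of the spectral radius. The quantities $\mu_\theta$, $z_\theta$, $A_\theta$ and $w_*(\theta)$ are obtained from nonsingular finite linear systems with smooth coefficients, so they are smooth in θ.

Identity (3) is algebraic. With $\beta\equiv1$ it applies to the stationary trace under $Q_\theta$, while $z,G,h,\psi,M$ keep their definitions under $Q$. Taking expectations removes the telescoping term:
$$A_\theta(w_*(\theta)-w_*)=\mathbb E_\theta[\delta_t(w_*)e_t]=\mathbb E_\theta[\psi_{t+1}]+\mathbb E_\theta\big[M_{t+1}(z_\theta-z)(S_t)\big].$$
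The first term on the right is $\theta\,\mathbb E[\psi g]+O(\theta^2)$. The second is $O(\theta^2)$, because both $\mathbb E_\theta[M_{t+1}\mid S_t]$ and $z_\theta-z$ are $O(\theta)$. Thus $k(\theta)=c^\top w_*(\theta)$ has derivative
$$k'(0)=c^\top A^{-1}\mathbb E[\psi g]=\sigma^2.$$

The scores of successive transitions are martingale differences. The Fisher information of the sample is therefore
$$I_n(\theta)=O(1)+n\,\mathbb E_\theta\big[g^2/(1+\theta g)^2\big],$$
where the first term comes from $S_0$. Uniformly on $|\theta|\le r/\sqrt n$, this equals $n(\sigma^2+o(1))$.

Take the prior density $p(\theta)=\epsilon^{-1}\cos^2(\pi\theta/2\epsilon)$ on $[-\epsilon,\epsilon]$, whose information is $\pi^2/\epsilon^2$. The van Trees inequality (Gill and Levit 1995) states that
$$\int\mathbb E_\theta\big[(T_n-k(\theta))^2\big]p(\theta)\,d\theta\ge\frac{\big(\int k'p\,d\theta\big)^2}{\int I_np\,d\theta+\pi^2/\epsilon^2}.$$
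Set $\epsilon=r/\sqrt n$, multiply by $n$, and let $n\to\infty$. ∎

### Proof of Proposition 5

In both cases $z=\Theta_*\phi$ for some $\Theta_*$. Let $\Xi_t=\Theta_t-\Theta_*$ and $\eta_t=y_t-z(S_t)=\Xi_t\phi_t$.

*Step 1: the trace converges.* Define the linear map $F_t\Xi=(\Xi\phi_{t+1}-B_{t+1}\Xi\phi_t)\phi_{t+1}^\top$, with mean $\bar F$. Then (6) reads
$$\Xi_{t+1}=\Xi_t+(t+1)^{-\nu}\big(N_{t+1}\phi_{t+1}^\top-F_t\Xi_t\big)+O\big((t+1)^{-2\nu}(1+|\Xi_t|)\big).$$
Both $N_{t+1}\phi_{t+1}^\top$ and $F_t-\bar F$ are bounded, centred functions of $\omega_{t+1}$. Their Poisson equations give the bounded decompositions required by Lemma 4(ii). It remains to check the eigenvalues of $\bar F$.

In case (b), stationarity and Cauchy–Schwarz give, for $\Xi\ne0$,
$$\operatorname{tr}\big(\Xi^\top(\bar F\Xi)\big)\ge(1-\sup|B_t|)\,\mathbb E|\Xi\phi_t|^2>0.$$

In case (a), let $\rho=\sum_{k\ge0}\Lambda_1^k\mathbf 1$, so that $\Lambda_1\rho=\rho-\mathbf 1$. Suppose $\bar F\Xi=\zeta\Xi$, with complex $\Xi\ne0$ and $\operatorname{Re}\zeta\le0$. Scale Ξ so that its columns satisfy $|\Xi_s|\le\rho(s)$, with equality at some $s$. At that state,
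$$\rho(s)\le|1-\zeta/\mu(s)|\,|\Xi_s|=\big|\mathbb E[B_1\Xi_{S_0}\mid S_1=s]\big|\le(\Lambda_1\rho)(s)<\rho(s),$$
which is a contradiction.

In both cases the eigenvalues have positive real parts. Lemma 4(ii), with exponent ν, gives $\|\Xi_t\|_2=O(t^{-\nu/2})$.

*Step 2: the decomposition (3) still holds.* Update (6) is equivalent to
$$t^\nu(\Xi_t-\Xi_{t-1})=(B_t\eta_{t-1}+N_t-\eta_t)\phi_t^\top.$$
Write $G(s)=\sum_i\phi_i(s)G_i$. Let $\mathcal T$ be the linear map that multiplies the $i$th column of a matrix by $G_i$ and sums the results, so that $\mathcal T(v\phi(s)^\top)=G(s)v$. Then
$$\Phi_t=G(S_t)\eta_t+\mathcal T\Big(\sum_{j=1}^tj^\nu(\Xi_j-\Xi_{j-1})\Big)$$
satisfies (4). Hence (3) holds with $H_t=h(S_t)+\Phi_t$.

The inner sum equals
$$t^\nu\Xi_t-\Xi_0-\sum_{j=1}^{t-1}\big((j+1)^\nu-j^\nu\big)\Xi_j,$$
so Step 1 gives $\|H_t\|_2=O(t^{\nu/2})$. The same argument applies with a component of $a_t$ in place of $\delta_t$. Its matrix $G$ is a difference of the matrices for two values of $w$, and so also has entries in the span of φ.

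*Step 3: the weights.* Apply Lemma 4(i) as in the proof of Proposition 3, with $b=\nu/2<\kappa-\frac12$ and $D_{t+1}=\psi_{t+1}+M_{t+1}\eta_t$. By Step 1, the martingale $\sum_{t<n}M_{t+1}\eta_t$ has second moment $O(n^{1-\nu})$, so it is $o_P(\sqrt n)$. This proves almost sure convergence and the stated expansion. The martingale central limit theorem for $\psi_t$ then gives the limit $\mathcal N(0,\Sigma_*)$. ∎
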